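# Optimal Convergence Factors of Damped Newton Path-Following Methods for Degenerate Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For monotone linear complementarity problems without a strictly complementary solution, El-Bakry, Tapia and Zhang [3] showed that the duality gap of a feasible Newton interior-point method has $Q_1$-factor $1/4$. They assumed a centrality condition, centering parameters tending to zero, and steplengths tending to one. We keep the centrality condition $x_iy_i\ge\gamma x^Ty/n$ and allow arbitrary centering parameters in $[0,1)$ and steplengths in $(0,1]$. The problem must have a strictly feasible point, but the iterates may have a residual of the order of the gap. For every monotone problem with $m$ degenerate indices, $0<m<n$, we prove that the smallest attainable $Q_1$-factor is exactly

$$\left(1+\sqrt{\frac{n(1-\gamma)}{n(1-\gamma)+\gamma m}}\right)^{-2}>\frac14 .$$

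For degenerate $P_*(\kappa)$ problems we prove the lower bound $1/(4(1+4\kappa))$. For every $\kappa$, this is the best bound that depends on $\kappa$ alone.

**Keywords:** Interior-point methods, strict complementarity, optimal $Q_1$-factor, $P_*(\kappa)$-matrices, centrality.

**Abbreviated Title:** Optimal Factors for Degenerate Problems

**AMS(MOS) subject classifications:** 65K05, 90C33, 90C51

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for $z=(x,y)$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1.1}$$

Throughout, we assume that (1.1) has a strictly feasible point and that $M$ is a $P_*(\kappa)$-matrix [6] for some $\kappa\ge0$. With $H=1+4\kappa$, this means that

$$\sum_{i=1}^n\max\{Hu_i(Mu)_i,\;u_i(Mu)_i\}\ge0\qquad\text{for all }u\in\mathbb R^n. \tag{1.2}$$

The case $\kappa=0$ is the monotone problem, and the union over all $\kappa$ is the class of sufficient matrices [14].

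Let $\mathcal S$ be the solution set. Let $\mathcal B$ consist of the indices $i$ with $x_i>0$ in some solution, $\mathcal N$ of those with $y_i>0$ in some solution, and $\mathcal J$ of the remaining ones. We put $m=|\mathcal J|$ and call the problem *degenerate* if $m>0$.

An example of Ye and Anstreicher [15] indicated that degeneracy obstructs superlinear convergence. Monteiro and Wright [9] proved this for a large class of feasible and infeasible methods on monotone problems. They also obtained a linear rate, depending on $m$, for one feasible algorithm, and the upper bound $1/4$ on the $Q_1$-factor when centering vanishes and the steplengths tend to one. El-Bakry, Tapia and Zhang [3, Proposition 3.1] showed that, under these hypotheses and a centrality condition, the factor equals $1/4$. Later work obtained superlinear convergence by leaving the damped Newton framework, through estimates of $\mathcal J$ or higher-order steps; see Mizuno [8], Potra and Sheng [11], Stoer, Wechs and Mizuno [12], and Sturm [13].

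These results do not say how fast the damped Newton method can be when its parameters are chosen as well as possible. Nor do they say whether the constant $1/4$ depends on monotonicity. We answer both questions for iterates that satisfy the centrality condition and have residual of the order of the gap.

1. For each monotone problem with $0<m<n$, we find the smallest attainable $Q_1$-factor. We do so in every compact, convex, permutation-invariant neighborhood of the central path. The factor depends on the problem only through $m$ and $n$ (Theorem 3.1).
2. For degenerate $P_*(\kappa)$ problems, the factor is at least $1/(4(1+4\kappa))$. For every $\kappa>0$, runs on one problem of order four approach this bound as the neighborhood widens (Theorem 3.2).
3. If $0<m<n$ and the centering parameters tend to zero, then the factor is $1$ and the steplengths cannot tend to one (Proposition 4.1). Hence the hypotheses of [3, Proposition 3.1] can hold only when every index is degenerate.

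Section 2 describes the method and collects estimates. Section 3 contains the main theorems. Section 4 treats vanishing centering parameters and the Tapia indicators. Section 5 constructs the extremal example, and Section 6 gives concluding remarks.

## 2 The Generic Interior-Point Method

Let $e$ be the vector of ones and $\circ$ the componentwise product. For $z=(x,y)>0$, write $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and

$$w=x\circ y,\qquad \mu=x^Ty/n,\qquad r=y-Mx-q .$$

### Algorithm 2.1

Start from $z^0>0$. For $k=0,1,\dots$:

1. Select $\sigma_k\in[0,1)$ and set the target $\nu_k=\sigma_k\mu_k$.
2. Compute $\Delta^k=(\Delta x^k,\Delta y^k)$ from
$$\Delta y^k-M\Delta x^k=-r^k,\qquad Y^k\Delta x^k+X^k\Delta y^k=\nu_ke-w^k. \tag{2.1}$$
3. Select $\alpha_k\in(0,1]$ such that $z^{k+1}=z^k+\alpha_k\Delta^k>0$.

For $r^0=0$ this is the method of [3]. We call a sequence generated by it a *run*. Note that $r^{k+1}=(1-\alpha_k)r^k$. We use the following conditions, with constants $\gamma\in(0,1)$ and $\Gamma\ge0$.

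- **(C1)** $\mu_k\to0$.
- **(C2)** $w^k\ge\gamma\mu_ke$ for all $k$.
- **(C3)** $\|r^k\|\le\Gamma\mu_k$ for all $k$.

Conditions C1 and C2 are those of [3], and C3 is automatic for feasible runs. Following [10], we measure speed by quotient and root factors:

$$Q_1=\limsup_{k\to\infty}\frac{\mu_{k+1}}{\mu_k},\qquad \underline R=\liminf_{k\to\infty}\mu_k^{1/k}.$$

Since $\underline R\le\limsup\mu_k^{1/k}\le Q_1$, a lower bound on $\underline R$ bounds both the $R_1$-factor and the $Q_1$-factor.

We use two known results. First, under our standing assumptions, $\mathcal S\neq\emptyset$, system (2.1) is nonsingular, and for each $\mu>0$ there is a strictly feasible *central point* with $w=\mu e$ [6]. Second, the distance from a point to a nonempty polyhedron is at most a constant times its violation of a fixed linear system defining the polyhedron [4].

Define the subspaces

$$\mathcal G=\{(u,v):v=Mu\},\qquad \mathcal L=\{(u,v)\in\mathcal G:u_{\mathcal N}=0,\ v_{\mathcal B}=0\}.$$

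Inequality (1.2) gives the implication

$$(u,v)\in\mathcal G,\quad u\circ v\le a-b,\quad a,b\ge0\quad\Longrightarrow\quad e^Tb\le He^Ta. \tag{2.2}$$

For two solutions $z,\tilde z$, applying (2.2) to their difference gives $x^T\tilde y+\tilde x^Ty=0$. Thus $\mathcal S$ is convex, $\mathcal B\cap\mathcal N=\emptyset$, and some $z^*\in\mathcal S$ has $x^*_{\mathcal B}>0$ and $y^*_{\mathcal N}>0$.

Let $\Omega$ be the set of $z>0$ with $w\ge\gamma\mu e$, $\|r\|\le\Gamma\mu$, and $\mu$ below a sufficiently small constant. Estimates written with $O$ or $\Theta$ are uniform on $\Omega$. For $p=(u,v)$ put

$$[p]_i=(u_i/x_i,\ v_i/y_i),\qquad |p|_z=\max_i\|[p]_i\|_\infty .$$

The size estimates in Lemma 2.1, Lemma 2.2(a), and Lemma 2.3 are versions of known results; see [9] for monotone problems and [5, 12] for sufficient ones. We prove them in the form needed here.

**Lemma 2.1** *For $z\in\Omega$, the components of $x_{\mathcal B},y_{\mathcal N}$ are $\Theta(1)$, those of $y_{\mathcal B},x_{\mathcal N}$ are $\Theta(\mu)$, and those of $x_{\mathcal J},y_{\mathcal J}$ are $\Theta(\sqrt\mu)$. Moreover, $z=\hat z+f+g$, where $\hat z\in\mathcal S$, $f\in\mathcal L$, and $g=(g^x,g^y)$ satisfies $g^y-Mg^x=r$. Up to errors $O(\sqrt\mu)$,*

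$$[f]_i=\begin{cases}(0,0),&i\in\mathcal B,\\(1,1),&i\in\mathcal J,\\(0,0),&i\in\mathcal N,\end{cases}\qquad [g]_i=\begin{cases}(0,1),&i\in\mathcal B,\\(0,0),&i\in\mathcal J,\\(1,0),&i\in\mathcal N.\end{cases} \tag{2.3}$$

**Proof:** Fix a strictly feasible point $(\tilde x,\tilde y)$. For small $\mu$ we have $\bar y:=\tilde y+r\ge\tilde y/2$. Applying (2.2) to $(x-\tilde x,y-\bar y)\in\mathcal G$ gives

$$\tilde x^Ty+\bar y^Tx\le H(n\mu+\tilde x^T\bar y),$$

so $z=O(1)$. Next, $(x-x^*,y-y^*-r)\in\mathcal G$, and its vector of products is at most

$$\bigl(w+|x-x^*|\circ|r|\bigr)-\bigl(x^*\circ y+x\circ y^*\bigr).$$

By (2.2), $y_{\mathcal B}$ and $x_{\mathcal N}$ are $O(\mu)$. The size estimates outside $\mathcal J$ now follow from $\gamma\mu\le w_i\le n\mu$.

For each $i\in\mathcal J$, select the smaller of $x_i,y_i$; it is at most $\sqrt{n\mu}$. Consider the feasible points at which $x_{\mathcal N}$, $y_{\mathcal B}$ and the selected variables vanish. They form a polyhedron that contains $z^*$ and lies in $\mathcal S$. The point $z$ violates its defining system by $O(\sqrt\mu)$, and only finitely many such systems occur. Hence $z-\hat z=O(\sqrt\mu)$ for some $\hat z\in\mathcal S$. Since $\hat z_{\mathcal J}=0$ and $w_i\ge\gamma\mu$, the size estimates on $\mathcal J$ follow.

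Finally, $z-\hat z$ satisfies the equations defining $\mathcal L$ up to $O(\mu)$. Let $f$ be its orthogonal projection onto $\mathcal L$ and $g$ the remainder. Then $f=O(\sqrt\mu)$, $g=O(\mu)$, $g^y_{\mathcal B}=y_{\mathcal B}$ and $g^x_{\mathcal N}=x_{\mathcal N}$. This gives (2.3). $\square$

**Lemma 2.2** *Let $z\in\Omega$ and $p=(u,v)$.*

*(a) If $p\in\mathcal G$, then $|p|_z=O(\|Yu+Xv\|/\mu)$.*

*(b) Let $\kappa=0$ and $\xi=v-Mu$. If $|p|_z\le\eta$ and $\|\xi\|\le\eta\mu$, then*

$$\sum_{i\notin\mathcal J}u_iv_i=O\bigl(\eta\|\xi\|+\eta^2\mu^{3/2}\bigr).$$

**Proof:** (a) Write $[p]_i=(a_i,b_i)$. Then $4u_iv_i=w_i(a_i+b_i)^2-w_i(a_i-b_i)^2$, so (2.2) gives

$$\sum_i w_i(a_i-b_i)^2\le H\sum_i w_i(a_i+b_i)^2 .$$

The claim follows because $w_i(a_i+b_i)=(Yu+Xv)_i$ and $w_i=\Theta(\mu)$.

(b) By Lemma 2.1, $p=O(\eta)$, $p_{\mathcal J}=O(\eta\sqrt\mu)$, and $u_{\mathcal N},v_{\mathcal B}=O(\eta\mu)$. Let $h=(h^x,h^y)$ be the orthogonal projection of $p$ onto the subspace of elements of $\mathcal L$ that vanish on $\mathcal J$. Then $h=O(\eta)$ and $p-h=O(\eta\sqrt\mu)$.

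The vectors $h^x$ and $h^y=Mh^x$ are supported on $\mathcal B$ and $\mathcal N$, respectively. Hence $(h^x)^TMh^x=0$, and monotonicity implies $(M+M^T)h^x=0$. Therefore

$$\sum_{i\notin\mathcal J}u_iv_i=(h^x)^Tv+(h^y)^Tu+O(\eta^2\mu^{3/2})=(h^x)^T\xi+O(\eta^2\mu^{3/2}).\qquad\square$$

**Lemma 2.3** *For $z\in\Omega$ and $\sigma\in[0,1)$, the Newton direction satisfies, up to errors $O(\sigma+\sqrt\mu)$,*

$$[\Delta]_i=(0,-1)\ \text{ on }\mathcal B,\qquad [\Delta]_i=(-\tfrac12,-\tfrac12)\ \text{ on }\mathcal J,\qquad [\Delta]_i=(-1,0)\ \text{ on }\mathcal N .$$

*In particular, $|\Delta|_z=O(1)$.*

**Proof:** The vector $E=\Delta+f/2+g$ lies in $\mathcal G$. By (2.1) and (2.3), $YE^x+XE^y=\sigma\mu e+O(\mu^{3/2})$. Lemma 2.2(a) gives $|E|_z=O(\sigma+\sqrt\mu)$, and (2.3) completes the proof. $\square$

## 3 The Best $Q_1$-factor of the Gap Sequence

From now on $m>0$. Let $U$ be the mean of the $w_i$ over $\mathcal J$. If $m<n$, let $W$ be their mean over $\mathcal B\cup\mathcal N$. Under C2 both lie between $\gamma\mu$ and $n\mu$.

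We prepare the main theorems with three lemmas. The first bounds the change of $U$ and $W$ in one step, the second turns this into a bound on the rate, and the third constructs runs that attain it. A prime denotes a quantity at the next iterate.

**Lemma 3.1** *Let $z\in\Omega$, and let $z'=z+\alpha\Delta$ be a step of Algorithm 2.1 with target $\nu$. Then*

$$HU'\ge(1-\alpha/2)^2U-O(\mu^{3/2}). \tag{3.1}$$

*If $\kappa=0$ and $m<n$, then $\lambda=\sqrt{U'/U}$ satisfies*

$$U'-W'\ge(1-\lambda)^2U+(1-\alpha)(U-W)-O\bigl(\alpha^2\|r\|+\mu^{3/2}\bigr). \tag{3.2}$$

**Proof:** Put $c=1-\alpha/2$. By (2.1), $x_i'y_i+x_iy_i'=2cw_i+\alpha\nu$. Hence

$$\pi_i(t):=(x_i'-tx_i)(y_i'-ty_i)=w_i'-t(2cw_i+\alpha\nu)+t^2w_i. \tag{3.3}$$

Let $0\le t\le1+1/\gamma$. By Lemmas 2.1 and 2.3, the vector $(1-t)(z-\hat z)+\alpha\Delta$ satisfies the equations of $\mathcal L$ up to $O(\mu)$. Its $\mathcal J$-part is $z'_{\mathcal J}-tz_{\mathcal J}=O(\sqrt\mu)$. Its projection $(u,v)$ onto $\mathcal L$ therefore satisfies

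$$u_iv_i=\pi_i(t)+O(\mu^{3/2})\quad(i\in\mathcal J),\qquad u_iv_i=0\quad(i\notin\mathcal J). \tag{3.4}$$

For $t=c$ we have $\pi_i(c)\le w_i'-c^2w_i$, so (2.2) gives (3.1).

Now let $\kappa=0$ and $m<n$, and take $t=c+\alpha\nu/(2U)$. The mean of $\pi_i(t)$ over $\mathcal J$ is $U'-t^2U$. Since $u^Tv\ge0$ and $t\ge1/2$, (3.4) yields $\lambda\ge t-O(\sqrt\mu)$. That is,

$$\alpha\nu\le(2\lambda-2+\alpha)U+O(\mu^{3/2}). \tag{3.5}$$

Average the identity $w_i'=(1-\alpha)w_i+\alpha\nu+\alpha^2\Delta x_i\Delta y_i$ over $i\notin\mathcal J$. Lemma 2.2(b), with $p=\Delta$ and $\eta=O(1)$, gives

$$W'=(1-\alpha)W+\alpha\nu+O\bigl(\alpha^2\|r\|+\mu^{3/2}\bigr).$$

Subtracting this from $U'=\lambda^2U$ and using (3.5) proves (3.2). $\square$

Inequality (3.2) says that fast progress on $\mathcal J$ pushes $W$ below $U$. Centrality limits how far this can go.

**Lemma 3.2** *Let $\kappa=0$, $0<m<n$ and $\delta\in(0,1)$. If a run satisfies C1–C3 and $W_k\ge(1-\delta)U_k$ for all $k$, then $\underline R\ge(1+\sqrt\delta)^{-2}$.*

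**Proof:** Put

$$\lambda_k=\sqrt{U_{k+1}/U_k},\qquad d_k=1-W_k/U_k,\qquad d_k^-=\max\{-d_k,0\},\qquad \theta_k=\|r^k\|/U_k .$$

The sequences $d_k$ and $\theta_k$ are bounded, and $d_k\le\delta$. By (3.2), there is a constant $C>0$ such that

$$\lambda_k^2d_{k+1}\ge(1-\lambda_k)^2-(1-\alpha_k)d_k^--C\alpha_k^2\theta_k-o(1). \tag{3.6}$$

By (3.1), $\lambda_k\ge1-\alpha_k/2-o(1)$. Hence

$$\lambda_k^{-2}\le4+o(1),\qquad (1-\alpha_k)\lambda_k^{-2}\le1-\alpha_k^2/4+o(1).$$

Together with (3.6) and $\lambda_k^2\theta_{k+1}=(1-\alpha_k)\theta_k$, this gives

$$d_{k+1}^-\le(1-\alpha_k^2/4)d_k^-+4C\alpha_k^2\theta_k+o(1),\qquad \theta_{k+1}\le(1-\alpha_k^2/4)\theta_k+o(1).$$

Thus $\psi_k=d_k^-+32C\theta_k\ge0$ satisfies $\psi_{k+1}\le(1-\alpha_k^2/8)\psi_k+o(1)$. Summation yields

$$\sum_{j<k}\alpha_j^2\psi_j=o(k). \tag{3.7}$$

Let $\lambda_*=1/(1+\sqrt\delta)$. From (3.6) and $d_{k+1}\le\delta$ we obtain $(1-\lambda_k)^2\le\delta\lambda_k^2+\psi_k+o(1)$, and so $\lambda_*-\lambda_k\le\sqrt{\psi_k}+o(1)$. Also $\lambda_*-\lambda_k\le1-\lambda_k\le\alpha_k+o(1)$. Therefore

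$$s_k:=\max\{\lambda_*-\lambda_k,0\}\le(\alpha_k^2\psi_k)^{1/4}+o(1).$$

By (3.7) and Jensen's inequality, $\sum_{j<k}s_j=o(k)$. For large $k$ we have $\lambda_k\ge1/3$, and then $\log\lambda_k\ge\log\lambda_*-3s_k$. It follows that $\liminf U_k^{1/k}\ge\lambda_*^2$. Since $U_k=\Theta(\mu_k)$, the lemma is proved. $\square$

For the construction, fix $1/2<\ell<\bar\ell<1$. Given $\mu_0>0$ and a nonincreasing sequence $\ell_k\in[\ell,\bar\ell]$, define

$$\bar U_0=\bar W_0=\mu_0,\qquad \nu_k=(2\ell_k-1)\bar U_k,\qquad \bar U_{k+1}=\ell_k^2\bar U_k,\qquad \bar W_{k+1}=\nu_k. \tag{3.8}$$

Let $\bar w^k$ have entries $\bar U_k$ on $\mathcal J$ and $\bar W_k$ elsewhere.

**Lemma 3.3** *Let $\kappa=0$ and $0<m<n$. There are $\beta\in(0,1)$, $C>0$ and $\bar\mu>0$, depending only on $M,q,\ell,\bar\ell$, with the following property. Start at a central point with $\mu_0\le\bar\mu$ and take full Newton steps with the targets (3.8). The result is a feasible run of Algorithm 2.1, and*

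$$w_i^k=\bar w_i^k(1+\varepsilon_i^k),\qquad \|\varepsilon^k\|_2\le C\beta^k\sqrt{\mu_0}. \tag{3.9}$$

**Proof:** Put $\rho_k=\nu_k/\bar W_k$. Then $\rho_0=2\ell_0-1$, and for $k\ge1$,

$$\frac{\bar W_k}{\bar U_k}=\frac{2\ell_{k-1}-1}{\ell_{k-1}^2},\qquad \rho_k=\frac{2\ell_k-1}{2\ell_{k-1}-1}\,\ell_{k-1}^2 .$$

Thus $2\ell-1\le\bar W_k/\bar U_k\le1$ and $2\ell-1\le\rho_k\le\bar\ell^{\,2}$ for all $k$.

Consider step $k$ from a strictly feasible point with $w_i=\bar w_i^k(1+\varepsilon_i)$ and $\|\varepsilon\|_2\le1/2$. If $\bar\mu$ is small, this point lies in the set $\Omega$ with $\gamma=(2\ell-1)/3$. Put $\tau=\sqrt{\bar U_k}$ and $\eta=\|\varepsilon\|_2+\tau$. With $f,g$ from Lemma 2.1, write

$$\Delta=-(1-\ell_k)f-(1-\rho_k)g+E,\qquad [E]_i=(a_i,b_i).$$

Feasibility gives $E\in\mathcal G$. By (2.1) and (2.3), up to $O(\tau^3)$, the $i$th entry of $YE^x+XE^y$ is $\nu_k-(2\ell_k-1)w_i$ on $\mathcal J$ and $\nu_k-\rho_kw_i$ elsewhere. Both expressions equal $-\nu_k\varepsilon_i$. Hence $|E|_z=O(\eta)$ by Lemma 2.2(a), and

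$$a_i+b_i=-(\nu_k/\bar w_i^k)\,\varepsilon_i+O(\eta^2+\tau). \tag{3.10}$$

Furthermore,

$$\left(\frac{x_i'}{x_i},\frac{y_i'}{y_i}\right)=(a_i,b_i)+O(\tau)+\begin{cases}(1,\rho_k),&i\in\mathcal B,\\(\ell_k,\ell_k),&i\in\mathcal J,\\(\rho_k,1),&i\in\mathcal N.\end{cases} \tag{3.11}$$

In particular, $z'>0$ when $\eta$ is small.

Multiply the two entries in (3.11), and use (3.8) and (3.10). Up to errors $O(\eta^2+\tau)$, we find

$$\varepsilon_i'=\frac{1-\ell_k}{\ell_k}\varepsilon_i\ \text{ on }\mathcal J,\qquad \varepsilon_i'=-\frac{1-\rho_k}{\rho_k}a_i\ \text{ on }\mathcal B,\qquad \varepsilon_i'=-\frac{1-\rho_k}{\rho_k}b_i\ \text{ on }\mathcal N. \tag{3.12}$$

Lemma 2.2(b) with $\xi=0$ gives $\sum_{i\notin\mathcal J}w_ia_ib_i=O(\eta^2\tau^3)$. Since $w_i=\bar W_k(1+\varepsilon_i)$ for these indices, $\sum_{i\notin\mathcal J}a_ib_i=O(\eta^3)$. Using $a_i^2+b_i^2=(a_i+b_i)^2-2a_ib_i$ and (3.10), we obtain

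$$\Bigl(\sum_{i\notin\mathcal J}(a_i^2+b_i^2)\Bigr)^{1/2}\le\rho_k\|\varepsilon_{\mathcal B\cup\mathcal N}\|_2+O(\eta^{3/2}+\tau).$$

Both $(1-\ell_k)/\ell_k$ and $1-\rho_k$ are at most $2-2\ell<1$. Therefore (3.12) implies

$$\|\varepsilon'\|_2\le(2-2\ell)\|\varepsilon\|_2+O\bigl(\|\varepsilon\|_2^{3/2}+\tau\bigr).$$

Choose $\max\{2-2\ell,\bar\ell\}<\beta_1<\beta<1$, so that $\tau\le\beta^k\sqrt{\mu_0}$. There are then $\bar\varepsilon>0$ and $C_1>0$ such that, for small $\bar\mu$, the bound $\|\varepsilon^k\|_2\le\bar\varepsilon$ implies $z^{k+1}>0$ and

$$\|\varepsilon^{k+1}\|_2\le\beta_1\|\varepsilon^k\|_2+C_1\beta^k\sqrt{\mu_0}.$$

Take $C=C_1/(\beta-\beta_1)$ and require $C\sqrt{\bar\mu}<\min\{\bar\varepsilon,1-\bar\ell^{\,2}\}$. Since $\varepsilon^0=0$, induction proves positivity and (3.9). Finally, $0<\sigma_k=\nu_k/\mu_k\le\rho_k/(1-\|\varepsilon^k\|_2)<1$, so the targets are admissible. $\square$

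The factor $1-\rho_k$ above reflects the damped centering of the large variables, which is familiar from the nondegenerate analysis of Bonnans and Gonzaga [1].

By a *neighborhood* we mean a compact, convex, permutation-invariant set

$$\mathcal K\subset\{v\in\mathbb R^n:v>0,\ e^Tv=n\}$$

that contains a ball about $e$ in the hyperplane $e^Tv=n$. A run *stays in* $\mathcal K$ if $w^k/\mu_k\in\mathcal K$ for all $k$. This implies C2 for some $\gamma$. Condition C2 itself is the case $\mathcal K=\{v\ge\gamma e:e^Tv=n\}$.

For $0<m<n$ and $0\le d<1$, let $v(d)$ be the vector with sum $n$ whose entries are proportional to $1$ on $\mathcal J$ and to $1-d$ elsewhere. Explicitly,

$$v(d)=e+s(d)\zeta,\qquad s(d)=\frac{d}{n-d(n-m)}, \tag{3.13}$$

where $\zeta$ has entries $n-m$ on $\mathcal J$ and $-m$ elsewhere. Define

$$\delta=\max\{d:v(d)\in\mathcal K\}\in(0,1),\qquad \rho_*=(1+\sqrt\delta)^{-2}. \tag{3.14}$$

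**Theorem 3.1** *Let $M$ be positive semidefinite, let $0<m<n$, and let $\mathcal K$ be a neighborhood.*

1. *Every run that stays in $\mathcal K$ and satisfies C1 and C3 has $Q_1\ge\underline R\ge\rho_*$.*
2. *Let $\rho\in[\rho_*,1)$. From every central point with sufficiently small gap, there is a feasible run that stays in $\mathcal K$, has $\alpha_k=1$ for all $k$, and satisfies $\mu_{k+1}/\mu_k\to\rho$.*

*In particular, the smallest $Q_1$-factor attainable under C1–C3 with a given $\gamma$ is*

$$\rho_*=\left(1+\sqrt{\frac{n(1-\gamma)}{n(1-\gamma)+\gamma m}}\right)^{-2}, \tag{3.15}$$

*and it is attained by a run with $\alpha_k=1$ and $\sigma_k\to\gamma\rho_*$.*

**Proof:** Average $w^k/\mu_k$ over all permutations that preserve $\mathcal J$. The result lies in $\mathcal K$ and has entries $U_k/\mu_k$ on $\mathcal J$ and $W_k/\mu_k$ elsewhere. If $W_k\le U_k$, it equals $v(1-W_k/U_k)$. In every case, therefore, $W_k\ge(1-\delta)U_k$, and Lemma 3.2 proves the first assertion.

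For the second, put $\ell=\sqrt\rho>1/2$ and fix $\bar\ell\in(\ell,1)$. Take $\beta$ from Lemma 3.3, and apply that lemma to

$$\ell_k=\ell+(\bar\ell-\ell)\beta^k .$$

The numbers $\bar d_k=1-\bar W_k/\bar U_k$ are $\bar d_0=0$ and $\bar d_k=(1/\ell_{k-1}-1)^2$ for $k\ge1$. We have $(1/\ell-1)^2\le\delta$, and the derivative of $t\mapsto(1/t-1)^2$ is negative and bounded away from zero on $[\ell,\bar\ell]$. Hence $\delta-\bar d_k\ge c_1\beta^k$, with $c_1>0$ independent of $k$ and $\mu_0$.

By (3.13), $v(\bar d_k)$ is a convex combination of $e$ and $v(\delta)$, with weight $1-s(\bar d_k)/s(\delta)$ on $e$. The derivative of $s$ is at least $1/n$. By convexity, $\mathcal K$ therefore contains a ball of radius $c_2\beta^k$ about $v(\bar d_k)$ in the hyperplane, with $c_2>0$ independent of $k$ and $\mu_0$. On the other hand, (3.9) gives

$$w^k/\mu_k=v(\bar d_k)+O(\beta^k\sqrt{\mu_0}).$$

Thus the run stays in $\mathcal K$ if $\mu_0$ is small. Since $\ell_k^2\to\rho$, $\rho_k\to\rho$ and $\varepsilon^k\to0$, every quotient $w_i^{k+1}/w_i^k$ tends to $\rho$. So does $\mu_{k+1}/\mu_k$.

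For C2, the condition $v(d)\in\mathcal K$ reads $n(1-d)\ge\gamma(n-d(n-m))$. Solving for $d$ gives (3.15). If $\rho=\rho_*$, then $\bar d_k\to\delta$ and $\bar W_k/\mu_k\to\gamma$. Hence $\sigma_k=\rho_k\bar W_k/\mu_k\to\gamma\rho_*$. $\square$

For small $\gamma$, (3.15) reads $\rho_*=\frac14+\frac{\gamma m}{8n}+O(\gamma^2)$. For the Euclidean neighborhood $\|w/\mu-e\|_2\le\omega$ with $0<\omega<1$, formula (3.13) gives

$$\delta=\frac{\omega n}{\sqrt{mn(n-m)}+\omega(n-m)}.$$

In that case $1-\rho_*$ lies within absolute constant factors of $\sqrt\omega\,\min\{m,n-m\}^{-1/4}$.

We now drop monotonicity.

**Theorem 3.2** *Let $M$ be a $P_*(\kappa)$-matrix and let $m>0$. Every run satisfying C1–C3 has*

$$Q_1\ge\underline R\ge\frac1{4(1+4\kappa)}. \tag{3.16}$$

*No larger bound depending only on $\kappa$ is valid. More precisely, for each $\kappa>0$ there is a $P_*(\kappa)$ problem with $n=4$ and $m=3$ such that, for every $\epsilon>0$, some feasible run satisfies C1, satisfies C2 for some $\gamma>0$, and has*

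$$\alpha_k\equiv1,\qquad \sigma_k\equiv\sigma\in(0,\epsilon),\qquad \frac{\mu_{k+1}}{\mu_k}\equiv\rho<\frac1{4(1+4\kappa)}+\epsilon .$$

**Proof:** By (3.1), $U_{k+1}/U_k\ge1/(4H)-o(1)$. Since $U_k=\Theta(\mu_k)$, (3.16) follows. For $\kappa=0$, take $M=I$, $q=0$, $z^0=(e,e)$, $\sigma_k=0$ and $\alpha_k=1$. Then $z^{k+1}=z^k/2$, and equality holds in (3.16). The examples for $\kappa>0$ are constructed in Section 5. $\square$

## 4 Vanishing Centering and the Tapia Indicators

The optimal run in Theorem 3.1 keeps $\sigma_k$ away from zero. The next result describes what happens under the hypothesis $\sigma_k\to0$ of [3].

**Proposition 4.1** *Let $M$ be a $P_*(\kappa)$-matrix, and let a run satisfy C1–C3 and $\sigma_k\to0$.*

1. *If $m=n$, then $\mu_{k+1}/\mu_k=(1-\alpha_k/2)^2+o(1)$.*
2. *If $0<m<n$, then $\frac1k\sum_{j<k}\alpha_j\to0$ and $Q_1=\underline R=1$.*

**Proof:** By Lemma 2.3,

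$$\frac{w_i^{k+1}}{w_i^k}=\begin{cases}(1-\alpha_k/2)^2+o(1),&i\in\mathcal J,\\ 1-\alpha_k+o(1),&i\notin\mathcal J.\end{cases} \tag{4.1}$$

This proves the first assertion and shows that $Q_1\le1$.

Let $0<m<n$. The ratio $t_k=W_k/U_k$ is bounded above and away from zero. By (4.1),

$$t_{k+1}=\frac{1-\alpha_k}{(1-\alpha_k/2)^2}\,t_k+o(1)\le t_k-\frac{\alpha_k^2}{4}t_k+o(1).$$

Summation gives $\sum_{j<k}\alpha_j^2=o(k)$, and hence $\sum_{j<k}\alpha_j=o(k)$. By (4.1) again, $\log(U_{k+1}/U_k)\ge-2\alpha_k-o(1)$. Thus $\underline R\ge1$. $\square$

Consequently, on a degenerate problem, C1–C3 together with $\sigma_k\to0$ and $\alpha_k\to1$ force $m=n$, and the factor is then $1/4$. This recovers [3, Proposition 3.1]. It also shows that its hypotheses require $\mathcal S=\{0\}$, and hence $q=0$. The second assertion agrees with the experiment in [3, Section 5], where enforcing C2 produced short steps and quotients close to one.

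The Tapia indicators $(x_i^{k+1}/x_i^k,\ y_i^{k+1}/y_i^k)$ still identify the partition along the runs constructed in Theorem 3.1. By (3.9) and (3.11), they converge to $(1,\rho)$ on $\mathcal B$, to $(\sqrt\rho,\sqrt\rho)$ on $\mathcal J$, and to $(\rho,1)$ on $\mathcal N$.

## 5 An Extremal Example

This section completes the proof of Theorem 3.2. Fix $\kappa>0$ and put $K=2\sqrt{1+4\kappa}>2$. With indices $0,1,2$ taken modulo $3$, define $(Au)_i=u_i+Ku_{i-1}$, that is,

$$A=\begin{pmatrix}1&0&K\\K&1&0\\0&K&1\end{pmatrix}.$$

E.-Nagy and Végh [2] use a different circulant of order three to show that the least admissible $\kappa$ can remain large under diagonal scaling.

**Lemma 5.1** *The matrix $A$ is a $P_*(\kappa)$-matrix.*

**Proof:** Put $h=K/2>1$, so that $H=h^2$, and let $p_i=u_i^2+2hu_iu_{i-1}$. The product of the three numbers $u_iu_{i-1}$ is a square, so at least one of them is nonnegative. By cyclic symmetry, assume $u_0u_2\ge0$. Put $s_i=|u_i|$. For either $c\in\{1,H\}$, the left side of (1.2) is at least $Hp_0+cp_1+p_2$, and this is at least

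$$\Phi_c=h^2s_0^2+c(s_1^2-2hs_0s_1)+s_2^2-2hs_2(s_1-h^2s_0).$$

If $s_1\le h^2s_0$, then $\Phi_1\ge(s_1-hs_0)^2\ge0$.

If $h^2s_0<s_1\le h(h+1)s_0$, minimizing over $s_2$ gives

$$\Phi_1\ge(s_1-hs_0)^2-h^2(s_1-h^2s_0)^2\ge0,$$

because $(s_1-hs_0)-h(s_1-h^2s_0)=(h-1)\bigl(h(h+1)s_0-s_1\bigr)\ge0$.

If $s_1>h(h+1)s_0$, minimizing over $s_2$ gives

$$\Phi_H\ge h^2s_0\bigl(2h(h-1)s_1-(h^4-1)s_0\bigr)\ge h^2(h^2-1)^2s_0^2\ge0.\qquad\square$$

We next find a point that a full Newton step shrinks and permutes cyclically.

**Lemma 5.2** *There are $\xi>0$ in $\mathbb R^3$ and $\lambda,\nu>0$, with $(\lambda,\nu)$ arbitrarily close to $(1/K,0)$, such that*

$$\lambda\bigl(\xi_{i+1}(A\xi)_i+\xi_i(A\xi)_{i+1}\bigr)=\xi_i(A\xi)_i+\nu,\qquad i=0,1,2. \tag{5.1}$$

**Proof:** For $\xi=(1,b,a)$, the equations are

$$\begin{aligned}\lambda(K+2b+Kab)-1-Ka-\nu&=0,\\ \lambda(Ka+2ab+Kb^2)-b(b+K)-\nu&=0,\\ \lambda(2a+Kb+Ka^2)-a(a+Kb)-\nu&=0.\end{aligned}$$

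They hold at $b=0$, $(\lambda,a,\nu)=(1/K,0,0)$. The Jacobian with respect to $(\lambda,a,\nu)$ at this point is

$$\begin{pmatrix}K&-K&-1\\0&1&-1\\0&2/K&-1\end{pmatrix},$$

with determinant $2-K\ne0$. The implicit function theorem gives a smooth solution $(\lambda,a,\nu)(b)$ near $b=0$. Differentiating the last two equations at $b=0$ yields

$$\frac{da}{db}=\frac{K(K+1)}{K-2}>0,\qquad \frac{d\nu}{db}=\frac{3K}{K-2}>0 .$$

Every sufficiently small $b>0$ therefore gives a positive solution. $\square$

**Completion of the proof of Theorem 3.2:** Take $M=\operatorname{diag}(A,0)\in\mathbb R^{4\times4}$ and $q=(0,0,0,1)^T$, with indices $0,\dots,3$. By Lemma 5.1, $M$ is a $P_*(\kappa)$-matrix. Every $x>0$ gives a strictly feasible point. The only solution has $x=0$, so $\mathcal J=\{0,1,2\}$ and $\mathcal N=\{3\}$.

With $\xi,\lambda,\nu$ from Lemma 5.2, define

$$x_i^k=\lambda^k\xi_{i+k},\quad y_i^k=\lambda^k(A\xi)_{i+k}\quad(i=0,1,2),\qquad x_3^k=\lambda^{2k-2}\nu,\quad y_3^k=1, \tag{5.2}$$

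where $i+k$ is read modulo $3$. These points are strictly feasible because $A$ is circulant. By (5.1), and directly for $i=3$,

$$Y^kx^{k+1}+X^ky^{k+1}=w^k+\lambda^{2k}\nu e .$$

This is (2.1) for a full step with target $\nu_k=\lambda^{2k}\nu$.

The vector $w^k$ is $\lambda^{2k}$ times a permutation of $w^0$. Hence C2 holds for some $\gamma>0$, and $\mu_{k+1}/\mu_k=\lambda^2$. Since $\mu_0\ge w_0^0/4\ge1/4$, we have $\sigma_k=\nu/\mu_0\le4\nu$. As $b\downarrow0$, we have $\nu\to0$ and $\lambda^2\to K^{-2}=1/(4(1+4\kappa))$. All the assertions follow for small $b$. $\square$

The same arguments cover the corrected direction of Mehrotra [7]. Let $\Delta^a$ solve (2.1) with target zero. Mehrotra's direction solves (2.1) with $\Delta x^a\circ\Delta y^a$ subtracted from the second right-hand side.

**Corollary 5.1** *Let $M$ be a $P_*(\kappa)$-matrix and let $m>0$. If Algorithm 2.1 uses Mehrotra's direction and C1–C3 hold, then*

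$$Q_1\ge\underline R\ge\frac{9}{64(1+4\kappa)} .$$

*No larger bound depending only on $\kappa$ is valid.*

**Proof:** By Lemma 2.3, $\Delta x_i^a\Delta y_i^a$ is $O(\mu)$ for all $i$, and it equals $w_i/4+O(\mu^{3/2})$ on $\mathcal J$. By Lemma 2.2(a), the corrected direction still satisfies $|\Delta|_z=O(1)$. On $\mathcal J$, identity (3.3) holds up to $O(\mu^{3/2})$ with $c=1-5\alpha/8\ge3/8$. The proof of (3.1) now gives $HU'\ge\frac9{64}U-O(\mu^{3/2})$, and the bound follows.

At a feasible point of a block with $q=0$, we have $\Delta^a=-z/2$. The full corrected step with target $3\nu/4$ therefore leads to $3/4$ times the point reached by the full Newton step with target $\nu$. In the last coordinate of (5.2), $\Delta y_3^a=0$ and the correction vanishes. Thus (5.2), with $(\lambda,\nu)$ replaced by $(3\lambda/4,3\nu/4)$, is a corrected run with factor $9\lambda^2/16$. This proves sharpness for $\kappa>0$. For $\kappa=0$, the example $M=I$, $q=0$ with $\sigma_k=0$ and $\alpha_k=1$ gives $z^{k+1}=3z^k/8$. $\square$

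## 6 Conclusion

Under C1–C3, the best $Q_1$-factor of Algorithm 2.1 on a strictly feasible monotone problem with $0<m<n$ is the number (3.15). It is attained with full steps and centering parameters tending to $\gamma\rho_*$, whereas centering parameters tending to zero give sublinear convergence. For degenerate $P_*(\kappa)$ problems, the sharp lower bound over all problems and all $\gamma$ is $1/(4(1+4\kappa))$.

The runs that attain (3.15) start at central points with small gap, and their parameters use the number $m$. We have not addressed their combination with a global complexity bound. The exact optimum when both $\kappa>0$ and $\gamma$ are fixed also remains open.
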